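# Short Proofs for Coherence-Based Sparsification With Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The coherence rule of Richard, Bermudez and Honeine is a standard way of limiting the order of online kernel models. It comes with two guarantees: the dictionary stays finite on a compact input set, and each element of a sufficiently incoherent dictionary stays far from the span of the others. In this paper, we prove both at full strength by more elementary means. The second is usually derived from eigenvalue estimates for the Gram matrix. We obtain it, with the optimal constant, from two orthogonality relations and the triangle inequality. The first is proved directly in the input space. We also extend the argument to the Babel function, which recovers the known condition for linear independence.**

***Index Terms*—Adaptive filters, coherence, kernel methods, sparse dictionaries.**

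## I. Introduction

KERNEL methods turn linear adaptive filters into nonlinear ones, at the price of one new term in the model for each observation. Online algorithms must therefore decide which terms to keep. The approximate linear dependence test of Engel *et al.* [1] keeps a kernel function when it is far from the span of those already kept. Its cost is quadratic in the model order. Richard, Bermudez and Honeine [2], following [3] and [4], studied a rule of linear cost that inspects only pairwise correlations.

Their main result on this rule consists of two statements: the dictionary is finite [2, Prop. 2], and the rule implicitly enforces an approximate linear dependence test [2, Prop. 3]. A condition for linear independence [2, Prop. 1] accompanies them. Honeine later extended the analysis to other criteria by variational and eigenvalue methods [5], [6]. The inequality behind the second statement also arises in the study of greedy pursuit [7].

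In this paper, we prove all three statements from the definitions. The main simplification is to estimate the largest coefficient of a projection instead of the smallest eigenvalue of a Gram matrix. Singling out a largest coordinate is a classical device for diagonally dominant systems [8]–[10]. Our contribution is the observation that, applied to the projection itself, it makes the other tools of the usual proof unnecessary.

Section II fixes the notation. Section III reviews the existing arguments and gives the proofs. Section IV presents two examples, one of which shows that the constant cannot be improved.

## II. Principles of Coherence-Based Sparsification

### A. Kernels and Normalization

Let $\kappa:\mathcal U\times\mathcal U\to\mathbb R$ be a symmetric positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$, so that

$$\langle\kappa(\cdot,\boldsymbol u),\kappa(\cdot,\boldsymbol v)\rangle_{\mathcal H}=\kappa(\boldsymbol u,\boldsymbol v).\tag{1}$$

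A Mercer kernel is, in addition, continuous on $\mathcal U\times\mathcal U$. As in [2], we take $\kappa$ to be unit-norm, meaning that $\kappa(\boldsymbol u,\boldsymbol u)=1$ for all $\boldsymbol u$. Any other kernel with positive diagonal is first replaced by $\kappa(\boldsymbol u,\boldsymbol v)/\sqrt{\kappa(\boldsymbol u,\boldsymbol u)\kappa(\boldsymbol v,\boldsymbol v)}$, which preserves continuity.

### B. The Coherence Rule

Fix a threshold $0\le\mu_0<1$. The inputs $\boldsymbol u_1,\boldsymbol u_2,\ldots$ are examined in turn, and $\boldsymbol u_n$ is retained when $|\kappa(\boldsymbol u_n,\boldsymbol v)|\le\mu_0$ for every previously retained input $\boldsymbol v$. We denote the retained inputs by $\boldsymbol v_1,\boldsymbol v_2,\ldots$ The functions $\kappa(\cdot,\boldsymbol v_j)$ form the dictionary. With $\kappa_{ij}=\kappa(\boldsymbol v_i,\boldsymbol v_j)$, the rule guarantees

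$$|\kappa_{ij}|\le\mu_0\qquad\text{for all } i\ne j.\tag{2}$$

This is the only property of the rule that we shall use.

## III. An Elementary Analysis of the Dictionary

### A. A Brief Review of Existing Proofs

Finiteness is proved in [2] by a packing argument in $\mathcal H$, as in [1]. The map $\boldsymbol u\mapsto\kappa(\cdot,\boldsymbol u)$ is continuous, so its image is compact. Condition (2) is converted into a lower bound on distances in $\mathcal H$, and the image is covered by small balls.

The projection bound is proved in [2] in four steps:

1. The norm of the projection is written as the maximum of a quotient.
2. The numerator is bounded by the Cauchy–Schwarz inequality.
3. The denominator is bounded through the smallest eigenvalue $\lambda_{\min}$ of the Gram matrix $\boldsymbol K$.
4. That eigenvalue is bounded by Geršgorin's theorem.

The most compact version known to us is the matrix estimate $\boldsymbol b^t\boldsymbol K^{-1}\boldsymbol b\le\|\boldsymbol b\|^2/\lambda_{\min}$, where $\boldsymbol b$ is the vector of correlations with the projected element. See [11] for an estimate of this type. It still relies on the spectral theory of symmetric matrices and on Geršgorin's theorem.

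The closest approach to ours is that of Tropp [12], who also bounds the coefficients of the projection. He does so in the $\ell_1$ norm, by inverting $\boldsymbol K$ with a Neumann series.

### B. Size of the Dictionary

The passage to $\mathcal H$ can be omitted, because the standard covering argument applies to $\mathcal U$ itself.

*Proposition 1:* Let $\mathcal U$ be compact, let $\kappa$ be a unit-norm Mercer kernel, and let $0\le\mu_0<1$. There is an integer $N$ such that, for every input sequence, the dictionary has at most $N$ elements.

*Proof:* Since $\kappa$ is continuous and $\kappa(\boldsymbol u,\boldsymbol u)=1>\mu_0$, every $\boldsymbol u$ has an open neighborhood $V$ such that $\kappa>\mu_0$ on $V\times V$. By (2), $V$ contains $\boldsymbol v_j$ for at most one index $j$. By compactness, a finite number $N$ of these neighborhoods cover $\mathcal U$. ∎

This contains [2, Prop. 2], where $\mathcal U$ is a compact subset of a Banach space. The proof uses neither a distance nor the positive semidefiniteness of $\kappa$.

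### C. Connection With Approximate Linear Dependence

We now turn to the quantitative guarantee. Since (2) does not depend on the order of the elements, it is enough to project the last one.

*Proposition 2:* Let $\boldsymbol v_1,\ldots,\boldsymbol v_m$ satisfy (2), with $m\ge2$ and $(m-2)\mu_0<1$. Let $\psi$ be the orthogonal projection of $\kappa(\cdot,\boldsymbol v_m)$ onto the span of $\kappa(\cdot,\boldsymbol v_1),\ldots,\kappa(\cdot,\boldsymbol v_{m-1})$. Then

$$\|\psi\|_{\mathcal H}^2\le\frac{(m-1)\mu_0^2}{1-(m-2)\mu_0}.\tag{3}$$

*Proof:* Write $\psi=\sum_{j<m}\alpha_j\kappa(\cdot,\boldsymbol v_j)$, and choose $i<m$ for which $a=|\alpha_i|$ is largest. The residual $\kappa(\cdot,\boldsymbol v_m)-\psi$ is orthogonal to $\kappa(\cdot,\boldsymbol v_i)$ and to $\psi$. By (1), these two relations read

$$\alpha_i=\kappa_{im}-\sum_{j<m,\ j\ne i}\alpha_j\kappa_{ij},\qquad\quad\|\psi\|_{\mathcal H}^2=\sum_{j<m}\alpha_j\kappa_{jm}.\tag{4}$$

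By (2) and the triangle inequality,

$$a\le\mu_0+(m-2)\mu_0\,a,\qquad\quad\|\psi\|_{\mathcal H}^2\le(m-1)\mu_0\,a.\tag{5}$$

The first inequality gives $a\le\mu_0/(1-(m-2)\mu_0)$. Substituting this into the second gives (3). ∎

Inequality (3) is the bound [2, Eq. (14)], and our hypothesis follows from the condition $(m-1)\mu_0<1$ assumed there. It implies the bound printed in the statement of [2, Prop. 3], which has the smaller denominator $1-(m-1)\mu_0$. For $m=1$ the projection is zero and there is nothing to prove.

By the Pythagorean theorem, (3) is equivalent to

$$\|\kappa(\cdot,\boldsymbol v_m)-\psi\|_{\mathcal H}^2\ge1-\frac{(m-1)\mu_0^2}{1-(m-2)\mu_0}=\frac{(1+\mu_0)\bigl(1-(m-1)\mu_0\bigr)}{1-(m-2)\mu_0},\tag{6}$$

which is [2, Eq. (16)]. When $(m-1)\mu_0<1$, every element therefore passes the approximate linear dependence test with the positive threshold on the right of (6).

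Any expansion of $\psi$ can be used in the proof, so linear independence need not be established first. The estimate of $a$ is an instance of the argument behind Varah's bound [10], written out in full. It is also the same largest-coordinate step that proves Geršgorin's theorem. Thus the complete proof above is about as long as the proof of the theorem quoted in step 4 of Section III-A, and steps 1–3 are replaced by the second identity in (4).

### D. Babel Function and Linear Independence

The identities (4) do not depend on (2). For arbitrary points $\boldsymbol v_1,\ldots,\boldsymbol v_m$ with $m\ge2$, put

$$\mu=\max_{i\ne j}|\kappa_{ij}|,\qquad\beta=\max_i\sum_{j\ne i}|\kappa_{ij}|.$$

Here $\mu$ is the coherence of the family, and $\beta\ge\mu$ is the value $\mu_1(m-1)$ of its Babel function [2], [12].

*Proposition 3:* Suppose that $\beta<1$, and define $\psi$ as in Proposition 2. Then

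$$\|\psi\|_{\mathcal H}^2\le\frac{\beta\mu}{1-\beta+\mu}\le\beta^2.\tag{7}$$

In particular, $\kappa(\cdot,\boldsymbol v_1),\ldots,\kappa(\cdot,\boldsymbol v_m)$ are linearly independent.

*Proof:* Choose $i$ and $a$ as before, and let $b=|\kappa_{im}|$. The first identity in (4) gives $a\le b+(\beta-b)a$. Since $t\mapsto t/(1-\beta+t)$ is increasing for $t\ge0$, and $b\le\mu\le\beta$,

$$a\le\frac{b}{1-\beta+b}\le\frac{\mu}{1-\beta+\mu}\le\beta.$$

The second identity gives $\|\psi\|_{\mathcal H}^2\le\beta a$, and (7) follows.

As $\|\psi\|_{\mathcal H}<1$, the unit-norm function $\kappa(\cdot,\boldsymbol v_m)$ is not in the span of the others. After relabeling, the same holds for every member of the family. ∎

The last assertion is [2, Prop. 1]. The coefficient estimates used here correspond to known bounds on the inverse of a diagonally dominant matrix, due to Ostrowski [9] and refined in [13].

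## IV. Examples

### A. A Dictionary That Attains the Bound

Let $m\ge2$ and $(m-1)\mu_0<1$. On a set of $m$ points, define $\kappa_{ii}=1$ and $\kappa_{ij}=-\mu_0$ for $i\ne j$. Gram matrices of this form are the usual extremal examples in sparse recovery, see [7, Sec. VII] and the references there. The kernel is positive definite because

$$\sum_{i,j}c_ic_j\kappa_{ij}=\bigl(1-(m-1)\mu_0\bigr)\sum_ic_i^2+\mu_0\sum_{i<j}(c_i-c_j)^2.$$

The rule retains all $m$ points. The constant coefficients $\alpha_j=-\mu_0/(1-(m-2)\mu_0)$ satisfy the first identity in (4) for every $i<m$, so they define the projection. The second identity then gives equality in (3). Hence no bound depending only on $m$ and $\mu_0$ improves on (3) in this range.

### B. A Dictionary Outside the Coherence Range

The second experiment of [2] uses $\mu_0=0.3$ and reports an average order of 5.4 and an average Babel value of 0.56. Consider a dictionary with comparable values, say $m=5$, $\mu\le0.3$ and $\beta=0.56$. Then $(m-1)\mu_0>1$, and (6) gives no information. Proposition 3 still gives $\|\psi\|_{\mathcal H}^2\le0.168/0.74<0.23$. Every element of such a dictionary is thus at squared distance greater than 0.77 from the span of the others.

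## V. Conclusion

We have given self-contained proofs of the guarantees for the coherence rule. Finiteness follows from a covering of the input space. The optimal projection bound follows from testing the residual against two functions: the dictionary element with the largest coefficient, and the projection itself. No eigenvalue, matrix inverse, variational formula or Cauchy–Schwarz inequality is involved, and the same two relations handle the Babel function. The extremal example uses negative correlations, so a natural next step is to seek the best constant for nonnegative kernels such as the Gaussian.

## References

[1] Y. Engel, S. Mannor, and R. Meir, "The kernel recursive least-squares algorithm," *IEEE Trans. Signal Process.*, vol. 52, no. 8, pp. 2275–2285, 2004.

[2] C. Richard, J. C. M. Bermudez, and P. Honeine, "Online prediction of time series data with kernels," *IEEE Trans. Signal Process.*, vol. 57, no. 3, pp. 1058–1067, 2009.

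[3] J.-B. Pothin and C. Richard, "Online learning with kernels: A new approach for sparsity control based on a coherence criterion," in *Proc. IEEE Workshop Mach. Learn. Signal Process.*, 2006.

[4] P. Honeine, C. Richard, and J. C. M. Bermudez, "On-line nonlinear sparse approximation of functions," in *Proc. IEEE Int. Symp. Inf. Theory*, 2007.

[5] P. Honeine, "Approximation errors of online sparsification criteria," arXiv:1409.6046, 2014.

[6] P. Honeine, "Analyzing sparse dictionaries for online learning with kernels," arXiv:1409.6045, 2014.

[7] C. Herzet, C. Soussen, J. Idier, and R. Gribonval, "Coherence-based partial exact recovery condition for OMP/OLS," arXiv:1211.7283, 2012.

[8] O. Taussky, "A recurring theorem on determinants," *Amer. Math. Monthly*, vol. 56, pp. 672–676, 1949.

[9] A. M. Ostrowski, "Note on bounds for determinants with dominant principal diagonal," *Proc. Amer. Math. Soc.*, vol. 3, pp. 26–30, 1952.

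[10] J. M. Varah, "A lower bound for the smallest singular value of a matrix," *Linear Algebra Appl.*, vol. 11, pp. 3–5, 1975.

[11] C. Studer, "Recovery of signals with low density," arXiv:1507.02821, 2015.

[12] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[13] Y.-T. Li, F.-B. Chen, and D.-F. Wang, "New lower bounds on eigenvalue of the Hadamard product of an M-matrix and its inverse," *Linear Algebra Appl.*, vol. 430, pp. 1423–1431, 2009.
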